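# Optimal Agnostic Learning for Many-Way Recognition of Novel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot classifiers, zero-shot classifiers and retrieval systems learn a similarity score on some classes and then use it to choose among $k$ novel classes. We ask how many training classes are needed to come within $\epsilon$ of the best score in a family of size $2^d$, with no assumption on the data. The best published guarantees require order $kd/\epsilon^2$. We show that the answer is, up to absolute constants,

$$\frac{d}{\epsilon^2}+\frac{k\,\ln(1/\epsilon)}{\ln(1/\epsilon+k/d)}.$$

The cost of the model and the cost of the task size therefore add instead of multiplying. Our learners select a score and then remove a small set of hub classes, paying for every removed class as an error. The lower bound holds for every learner that outputs a score, even with unlimited examples per class. The upper bound extends to families of finite VC dimension with a logarithmic loss in $d$.

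## 1 Introduction

Many recognition systems are deployed on classes that were absent from training. A prototypical network compares an image with a few examples of each new class (Snell et al., 2017), and CLIP compares it with a text description (Radford et al., 2021). Face identification and document retrieval work in the same way. Training produces a score, and the deployed system returns the highest-scoring of $k$ candidates, where $k$ can be in the millions.

We study how many training classes such a system needs. The standard analysis groups $N$ classes into $N/k$ independent $k$-way tasks. For a model of complexity $d$, it gives excess error $O(\sqrt{kd/N})$. Recent analyses that reuse data across tuples have the same leading term (Hieu & Ledent, 2025; 2026). These bounds are vacuous until $N$ exceeds the product of the model size and the task size.

The product is caused by *hubs*: rare classes that outscore the correct class on many queries. Hubs of total probability $1/k$ can ruin a score, so ranking scores accurately requires seeing many of them. Because hubs are rare, however, it is cheap to stop predicting them. We use this observation to determine the optimal number of classes in all three parameters.

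We make three contributions.

- *With at least order $k$ classes*, we attain the rate $\sqrt{d/N}$ of binary classification, with no factor of $k$ and no logarithm. The learner is empirical risk minimization followed by a polynomial-time removal rule based on random prices.
- *With fewer than $k$ classes*, we extrapolate from smaller tasks, uniformly over the family. This saves a factor of order $\ln(k/d)/\ln(1/\epsilon)$.
- *Conversely*, we prove that the better of these two learners is optimal for every $k$, $d$ and sufficiently small $\epsilon$.

### 1.1 Related Work

We summarize the closest results here. Appendix B credits the proof techniques.

Galanti et al. (2022) bound the few-shot error on randomly drawn novel classes, with a term proportional to $k/\sqrt N$. In contrastive learning, Arora et al. (2019), Lei et al. (2023) and Alon et al. (2024) count independent tuples, each containing about $k$ negatives. When tuples are formed from one pool, U-statistic bounds give sample complexity of order $kd/\epsilon^2$ up to logarithms (Clémençon et al., 2016; Hieu & Ledent, 2025; 2026). These works differ in their losses and their treatment of class collisions. Li et al. (2026) and Whiteley (2026) study the dependence on the number of negatives for smooth InfoNCE-type losses. Our guarantee concerns the $k$-way error itself.

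Our model is the randomized classification model of Zheng et al. (2018). They, and Slavutsky & Benjamini (2021), estimate how the accuracy of one given score changes with $k$. We instead learn a score that competes with a whole family. Hubs were studied by Radovanović et al. (2010), and correcting for them is an established practice in zero-shot learning (Dinu et al., 2015).

## 2 Background: Learning a Score for Novel Classes

**Data Distributions.** A class is given by a description $y\in\mathcal Y$, such as a support set or a text. Let $P$ be an arbitrary distribution of labeled queries $z=(x,y)\in\mathcal X\times\mathcal Y$, and let $\eta$ be its marginal on classes. Training data consist of $N$ independent draws from $P$, that is, $N$ classes with one query each. A $k$-way task consists of a fresh $z\sim P$ and $m:=k-1\ge1$ further classes drawn independently from $\eta$.

**Scores.** A score is a function $s:\mathcal X\times\mathcal Y\to[-\infty,\infty)$. A class $y'$ *beats* $z=(x,y)$ if

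$$h_s(z,y'):=\mathbf 1\{y'\ne y,\ s(x,y')\ge s(x,y)\}$$

equals one. The task is failed if any of the $m$ other classes beats $z$. Put $\theta_s(z)=\int h_s(z,y')\,d\eta(y')$ and $\psi(\theta)=(1-\theta)^m$. The $k$-way error is

$$\mathcal L(s)=1-\mathbb E_z\,\psi(\theta_s(z)).$$

**Learning Models.** Let $\mathcal S$ be a family of real-valued scores, and let $\mathcal L^*=\inf_{s\in\mathcal S}\mathcal L(s)$. Unless stated otherwise, $|\mathcal S|\le2^d$ for an integer $d\ge1$. A learner may be randomized and may output any score, but it must do so before seeing the test task. We make the usual measurability assumptions.

**Definition 1 (Class Complexity).** $N(k,d,\epsilon)$ is the least $N$ such that every family with $|\mathcal S|\le2^d$ has a learner that uses $N$ draws and has expected error at most $\mathcal L^*+\epsilon$ for every $P$.

**Removing Classes.** For $U\subseteq\mathcal Y$, let $s^U(x,y)$ equal $-\infty$ if $y\in U$ and $s(x,y)$ otherwise. Put $\theta_s^U(z)=\int_{\mathcal Y\setminus U}h_s(z,y')\,d\eta(y')$. Charging an error to every query of a removed class gives

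$$\mathcal L(s^U)\le\eta(U)+1-\mathbb E_z\,\psi(\theta_s^U(z)).\tag{1}$$

## 3 Theoretical Analysis: The Number of Training Classes

**Key Results.** Our main theorem determines the class complexity.

**Theorem 3.1 (Class Complexity).** There is an absolute constant $\epsilon_0>0$ such that, for all $k\ge2$, $d\ge1$ and $0<\epsilon\le\epsilon_0$,

$$N(k,d,\epsilon)=\Theta\left(\frac d{\epsilon^2}+\frac{k\ln(1/\epsilon)}{\ln(1/\epsilon+k/d)}\right).$$

The implied constants are absolute.

If $k\le d/\epsilon^2$, then $k$-way tasks need the same order of training classes as two-way tasks. For larger $k$, the requirement is nearly linear in $k$, and the model size enters only through a logarithm. At constant accuracy, $N\gg d$ training classes support tasks with order $N\ln(N/d)$ classes, and no more.

The upper bound comes from the two learners in Section 3.2.

**Theorem 3.2 (Without Extrapolation).** Let $n\ge2m$ and $0<\gamma\le1/2$. Algorithm 1 uses at most $4n$ draws, and its expected error is at most

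$$(1+7\gamma)\mathcal L^*+\frac{3d}{\gamma n}.$$

**Theorem 3.3 (With Extrapolation).** Let $0<\epsilon\le1/5$. Let $J\ge4\ln(1/\epsilon)$ be an integer with $m\ge3^{21J}d$. Algorithm 2 uses at most $16m\ln(1/\epsilon)/J$ draws, and its expected error is at most $\mathcal L^*+7\epsilon$.

The next result shows that more examples from the same classes cannot replace new classes.

**Theorem 3.4 (Lower Bound).** The lower bound of Theorem 3.1 holds even for distributions in which each class has only one possible query.

For an infinite family, let $D\ge1$ bound the VC dimension of $\{h_s:s\in\mathcal S\}$. For scores that are linear in their parameters, such as bilinear and Mahalanobis scores, one can take $D$ to be the number of parameters.

**Corollary 3.5 (Infinite Families).** The upper bound of Theorem 3.1 holds with $d=O(D\ln(kD/\epsilon))$. In particular, $O(k+D\ln(kD/\epsilon)/\epsilon^2)$ classes suffice.

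### 3.1 Case Study of Hubs

A small example explains why a sharper analysis of empirical risk minimization alone cannot give Theorem 3.1.

With probability $1-1/k$, let $z=(\star,\star)$. Otherwise let $z=(y,y)$, where the rare class $y=(j,a)$ is drawn from a distribution on $[d]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^d$, define

$$s_\sigma(x,y)=\mathbf 1\{x=y\}+2\cdot\mathbf 1\{x=\star,\ y=(j,a),\ a\ne\sigma_j\}.$$

Every rare class that disagrees with $\sigma$ is a hub, since it beats the common query. Choosing $\sigma$ is thus a binary classification problem with only about $N/k$ examples.

**Proposition 3.6.** For this family and $\epsilon\le1/40$, a learner whose output lies in $\mathcal S$ needs $\Omega(kd/\epsilon^2)$ draws.

In contrast, removing all rare classes leaves error at most $1/k$. In general, the learner must decide from data which classes are worth removing. These decisions interact, because a query is rescued only when all the classes beating it are gone.

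### 3.2 Score Selection and Hub Removal

Both algorithms use independent batches. We write $R,R'$ for lists of labeled queries and $B,B',B_0$ for lists of classes. A sublist is a set of positions in a list. Ties in the selection of $\hat s$ may be broken by any rule that uses only the selection batches.

**Removal by Random Prices.** Let

$$\phi(r)=1-\binom{n-r}{m}\Big/\binom nm$$

be the probability that a random $m$-subset of $[n]$ meets a fixed $r$-subset. For a list $C$ of at most $n$ classes, define

$$f_s(z,C)=\phi\Big(\sum_{y\in C}h_s(z,y)\Big),\qquad F_s(R,C)=\sum_{z\in R}f_s(z,C).$$

We give each held-out class a random price for its removal and optimize all removals jointly. A novel class is removed if keeping it would cost more than a fresh random price. We write $\xi(C)=\sum_{i\in C}\xi_i$.

> **Algorithm 1: Selection and Priced Removal**
>
> **Input:** batches $R,B,R',B'$ of sizes $n,n,n-1,n-m$, and a parameter $\gamma$.
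>
> 1. Choose $\hat s\in\arg\min_{s\in\mathcal S}F_s(R,B)$.
> 2. Draw independent $\mathrm{Exp}(1)$ prices $\xi_1,\dots,\xi_{n-m}$ for the entries of $B'$, and one more price $\xi_0$.
> 3. Define
> $$\tau(y)=\min_{C\subseteq B'}\big[\gamma F_{\hat s}(R',C+y)+\xi(B'\setminus C)\big]-\min_{C\subseteq B'}\big[\gamma F_{\hat s}(R',C)+\xi(B'\setminus C)\big],$$
> where $C+y$ is $C$ with $y$ appended.
>
> **Output:** $\hat s^U$ with $U=\{y:\tau(y)>\xi_0\}$.

Both objectives in Step 3 are submodular, so $\tau(y)$ is computable in polynomial time (Schrijver, 2000). It is computed once per class and does not depend on the query.

**Extrapolation from Smaller Tasks.** With fewer than $k$ classes, no $k$-way task can be formed. We use a signed combination of accuracies on smaller tasks instead. Set

$$G=3^J,\qquad q=\Big\lfloor\frac{J^2}{2\ln(1/\epsilon)}\Big\rfloor,\qquad b=\lfloor m/q\rfloor,\qquad n=Jb.$$

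Let $\sum_{j=0}^J\alpha_jt^j$ be the approximation of $t^q$ given by Lemma C.3.

> **Algorithm 2: Extrapolated Selection and Removal**
>
> **Input:** batches $R,B,R'$ of size $n$, and $B_0$ of size $n_0=\lceil n/G\rceil$. Write $B=(y_1,\dots,y_n)$.
>
> 1. For each $s$, let $u_s(z)=1$ if no class of $B_0$ beats $z$, and $u_s(z)=0$ otherwise.
> 2. With $\deg_{s,R}(y)=\sum_{z\in R}u_s(z)h_s(z,y)$, define
> $$V_s=\{y:\deg_{s,R}(y)>G^8\},\qquad U_s=\{y:\deg_{s,R'}(y)>G^2\}.$$
> 3. Choose $\hat s\in\mathcal S$ maximizing
> $$\hat A(s)=\frac1n\sum_{z\in R}u_s(z)\sum_{j=0}^J\alpha_j\prod_{i\le jb}\big(1-h_s(z,y_i)\mathbf 1\{y_i\notin V_s\}\big).$$
>
> **Output:** $\hat s^{\,U_{\hat s}}$.

The weight $u_s$ discards queries that are likely to fail anyway, so that they do not make every class look like a hub. The set $V_s$ limits the influence of any one class on $\hat A(s)$. The set $U_s$ uses fresh queries to find hubs that the selection data missed.

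## 4 Conclusions

We determined, up to absolute constants, how many training classes are needed to learn a score for $k$-way recognition without distributional assumptions. Removing hubs replaces the product $kd/\epsilon^2$ by a sum. Extrapolation reduces the term in $k$ by a logarithmic factor, and no learner that outputs a score can reduce it further.

# Appendix

Appendices A and B discuss limitations and the origins of our tools. Appendix C proves Theorems 3.1–3.4. Appendix D treats infinite families, and Appendix E completes the case study.

## A Limitation

Our guarantees are in expectation. The constants are not optimized, and we report no experiments. The characterization is a worst case over families of a given size, and a logarithmic gap remains for VC families. The selection steps need not be computationally efficient. The lower bound concerns a score fixed before deployment, so it does not cover systems that retrain on the whole list of test classes.

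## B More Related Work

**Submodularity and Perturbation.** The lattice argument in Lemma C.2 is due to Topkis (1978). Shifting exponential noise to obtain stability follows Kalai & Vempala (2005), who treat linear losses. We apply it to a submodular loss through a supporting linear function. The last step of that lemma is an infimum-convolution inequality in the spirit of Maurey (1991). Deleting influential coordinates to restore concentration is a classical idea (Janson & Ruciński, 2004).

**Estimating the Unseen.** Logarithmic savings from signed estimators, and lower bounds from moment matching, are known for support size and unseen species (Valiant & Valiant, 2011; Orlitsky et al., 2016; Wu & Yang, 2019). Two further difficulties arise here. All queries share the same competing classes, so their counts are dependent. Also, the learner may outperform every member of $\mathcal S$, so hardness of estimating errors does not imply hardness of learning.

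## C Deferred Proofs

### C.1 Learning without Extrapolation

We have $\phi(0)=0$, and the increments $\binom{n-r-1}{m-1}/\binom nm$ of $\phi$ are nonnegative and nonincreasing. Hence $F_s(R,\cdot)$ is monotone and submodular. For independent $z\sim P$ and $B\sim\eta^n$, we also have $\mathbb Ef_s(z,B)=\mathcal L(s)$. Define

$$\bar f_s(C)=\mathbb E_zf_s(z,C),\qquad\Psi(s)=-\ln\mathbb E_{B\sim\eta^n}\,e^{-\gamma n\bar f_s(B)}.$$

Selection controls $\Psi(\hat s)$, even when $\mathcal L(\hat s)$ is large. Removal then turns a small value of $\Psi$ into a small error.

**Lemma C.1 (Selection).** $\mathbb E\Psi(\hat s)\le\gamma(1+\gamma)n\mathcal L^*+d$.

*Proof.* Let $\lambda=-\ln(1-\gamma)\le\gamma(1+\gamma)$. By convexity, $e^{-\lambda t}\le1-\gamma t$ on $[0,1]$. Therefore

$$\mathbb E\big[e^{-\lambda F_s(R,B)}\mid B\big]\le e^{-\gamma n\bar f_s(B)},$$

and so $\mathbb E\sum_se^{\Psi(s)-\lambda F_s(R,B)}\le2^d$. Jensen's inequality gives $\mathbb E\Psi(\hat s)\le\lambda\mathbb EF_{\hat s}(R,B)+d$. Since $\hat s$ minimizes $F_s(R,B)$, we have $\mathbb EF_{\hat s}(R,B)\le n\mathcal L^*$. ∎

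**Lemma C.2 (Removal).** Run Steps 2 and 3 of Algorithm 1 on a fixed $s\in\mathcal S$. Then

$$\mathbb E\mathcal L(s^U)\le\frac{e^\gamma+2\gamma}{\gamma n}\,\Psi(s).$$

*Proof.* We omit the subscript $s$ and put $j=n-m$. Extend $B'$ and its prices to $n$ i.i.d. pairs $(y_i,\xi_i)$. Extend $R'=(z_1,\dots,z_{n-1})$ by a fresh query $z_n$ to obtain $R^+$. For $Q\in\{R',R^+\}$ and $I\subseteq[n]$, define

$$W(Q,I)=\min_{C\subseteq I}\big[\gamma F(Q,C)+\xi(I\setminus C)\big].$$

Let $K(Q,I)$ be the minimizer, that is, the set of kept classes. It is almost surely unique because the prices have a density. Note that $W(R',I)\le W(R^+,I)$.

*Step 1: structure of the minimizers.* Fix $Q$. The function $g(C)=\gamma F(Q,C)-\xi(C)$ is submodular, and $W(Q,I)=\xi(I)+\min_{C\subseteq I}g(C)$. For $C=K(Q,I)$ and $C'=K(Q,I')$,

$$g(C\cup C')+g(C\cap C')\le g(C)+g(C').$$

The two sets on the left are feasible for $I\cup I'$ and $I\cap I'$, so $W(Q,\cdot)$ is submodular. If $I\subseteq I'$, optimality gives $g(C\cup C')\ge g(C')$ and $g(C\cap C')\ge g(C)$. Both must be equalities. Uniqueness then yields $K(Q,I)\subseteq K(Q,I')$.

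*Step 2: few classes are removed.* Separating the cases in which class $j+1$ is dropped or kept gives

$$W(R',[j+1])-W(R',[j])=\min\{\xi_{j+1},\tau(y_{j+1})\}.$$

Here $\tau\ge0$ because $F$ is monotone. For $t\ge0$, an exponential price satisfies $\mathbb E\min\{\xi,t\}=1-e^{-t}=\Pr(\xi<t)$. The displayed increment therefore has mean $\mathbb E\eta(U)$.

All increments of $i\mapsto\mathbb EW(R',[i])$ are nonnegative by the same case distinction. They are nonincreasing by submodularity and exchangeability. Since $W(R',\emptyset)=0$,

$$\mathbb E\eta(U)\le\frac{\mathbb EW(R',[n])}{j+1}\le\frac2n\,\mathbb EW(R^+,[n]).\tag{2}$$

*Step 3: error caused by the remaining classes.* Condition on $R^+$ and the first $j$ priced classes. Let $\bar\theta=\mathbb E_{\xi_0}\theta^U(z_n)$. Convexity of $\psi$ gives

$$\mathbb E_{\xi_0}\big[1-\psi(\theta^U(z_n))\big]\le1-\psi(\bar\theta).$$

The right side is the conditional probability that some $i>j$ has $h(z_n,y_i)=1$ and $\xi_i\ge\tau(y_i)$. Almost surely, such an $i$ belongs to $K(R',[j]\cup\{i\})$, and hence to $K(R',[n])$ by Step 1.

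Now remove the conditioning. The $n$ priced classes are exchangeable, so we may replace the last $m$ positions by a uniformly random $m$-subset. By the definition of $\phi$,

$$\mathbb E\big[1-\psi(\theta^U(z_n))\big]\le\mathbb Ef\big(z_n,K(R',[n])\big).\tag{3}$$

*Step 4: stability under adding a query.* Fix all queries and classes, and fix $C\subseteq[n]$. Let $E=\{i\in C:h(z_n,y_i)=1\}$. Put $v_i=\gamma\phi(|E|)/|E|$ for $i\in E$, and $v_i=0$ otherwise. Concavity and monotonicity of $\phi$ give, for every $C'$,

$$v(C')\le\gamma\phi(|C'\cap E|)\le\gamma f(z_n,C'),$$

with equality throughout when $C'=C$.

Consequently, if $C$ is the unique minimizer for $R'$ at prices $\xi$, it is the unique minimizer for $R^+$ at prices $\xi+v$. This shift multiplies the price density by $e^{-\sum_iv_i}\ge e^{-\gamma}$. Thus

$$\Pr_\xi\big(K(R',[n])=C\big)\le e^\gamma\Pr_\xi\big(K(R^+,[n])=C\big).$$

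Using the symmetry of the $n$ queries in $R^+$, we obtain

$$\mathbb Ef\big(z_n,K(R',[n])\big)\le\frac{e^\gamma}n\,\mathbb EF\big(R^+,K(R^+,[n])\big)\le\frac{e^\gamma}{\gamma n}\,\mathbb EW(R^+,[n]).\tag{4}$$

*Step 5: bounding $W$.* We build a feasible set one class at a time. For a list $C$ of at most $i$ classes, define

$$\Psi_i(C)=-\ln\mathbb E\exp\big(-\gamma n\bar f(C+\tilde y_{i+1}+\dots+\tilde y_n)\big),$$

where the $\tilde y$'s are fresh draws from $\eta$. Then $\Psi_0(\emptyset)=\Psi(s)$ and $\Psi_n=\gamma n\bar f$.

Start with $C_0=\emptyset$. At step $i$, let $t_i=\Psi_i(C_{i-1}+y_i)-\Psi_i(C_{i-1})\ge0$. If $\xi_i\ge t_i$, set $C_i=C_{i-1}+y_i$. Otherwise set $C_i=C_{i-1}$ and pay $\xi_i$. Given the past, the expectation of $\Psi_i(C_i)$ plus this payment is

$$\Psi_i(C_{i-1})+\mathbb E_{y_i}(1-e^{-t_i})\le\Psi_i(C_{i-1})-\ln\mathbb E_{y_i}e^{-t_i}=\Psi_{i-1}(C_{i-1}).$$

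Summing over $i$ gives $\mathbb E[\gamma n\bar f(C_n)+\xi([n]\setminus C_n)]\le\Psi(s)$. This construction is independent of $R^+$, so $\mathbb EW(R^+,[n])\le\Psi(s)$. Combining this with (1)–(4) proves the lemma. ∎

*Proof of Theorem 3.2.* The selected score is independent of $R'$, $B'$ and the prices. We have $e^\gamma+2\gamma\le1+4\gamma$. The two lemmas therefore bound the expected error by

$$(1+4\gamma)\Big[(1+\gamma)\mathcal L^*+\frac d{\gamma n}\Big]\le(1+7\gamma)\mathcal L^*+\frac{3d}{\gamma n}.\qquad∎$$

### C.2 Learning with Extrapolation

Write $\ell=\ln(1/\epsilon)$. The hypotheses of Theorem 3.3 give $J^2/(4\ell)\le q\le J^2/(2\ell)$ and $m/(2q)\le b\le m/q$. It follows that

$$\frac mJ\le n\le\frac{4m\ell}J\le m,\qquad J^2\le G,\qquad\frac dn\le G^{-20},\qquad\frac1G\le\epsilon^4.\tag{5}$$

The algorithm uses at most $4n$ draws, which is the claimed number.

We use a standard consequence of the bounded-differences inequality (McDiarmid, 1989). Suppose each of at most $2^d$ functions $Z_s$ of $n$ independent variables changes by at most $c/n$ when one variable is replaced. Then

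$$\mathbb E\max_s|Z_s-\mathbb EZ_s|\le c\sqrt{d/n}.\tag{6}$$

Also, $\psi$ is decreasing and $m$-Lipschitz. Hence, for all $V,H\subseteq\mathcal Y$,

$$\psi(\theta_s^V(z))\le\psi(\theta_s^H(z))+m\int_{V\setminus H}h_s(z,y)\,d\eta(y).\tag{7}$$

**Lemma C.3 (Newman & Rivlin, 1976; Sachdeva & Vishnoi, 2014).** There is a polynomial $p(t)=\sum_{j\le J}\alpha_jt^j$ with $\sum_j|\alpha_j|\le3^J$ and $|p(t)-t^q|\le2e^{-J^2/(2q)}$ on $[0,1]$.

*Proof.* Let $S_q$ be a sum of $q$ independent uniform signs, and let $T_j$ be the Chebyshev polynomials. Then $t^q=\mathbb ET_{|S_q|}(t)$. Take $p(t)=\mathbb E[T_{|S_q|}(t)\mathbf 1\{|S_q|\le J\}]$. Hoeffding's inequality bounds the error. By the recursion $T_{j+1}=2tT_j-T_{j-1}$, the absolute coefficients of $T_j$ sum to at most $3^j$. ∎

We have $0\le(1-\theta)^{qb}-\psi(\theta)\le q\theta(1-\theta)^{qb}\le1/b\le\epsilon$. Therefore

$$\big|p\big((1-\theta)^b\big)-\psi(\theta)\big|\le3\epsilon\qquad\text{for all }\theta\in[0,1].\tag{8}$$

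**Lemma C.4 (Hubs Are Rare).** $\mathbb E\max_s\eta(V_s)\le4G^{-7}$ and $\mathbb E\max_s\eta(U_s)\le4/G$.

*Proof.* Fix $s$, $R$ and $a>0$. Reveal $B_0$ one class at a time. Call a class *heavy* if it beats more than $a$ queries of $R$ that no revealed class beats. Let $p_i$ be the mass of heavy classes after $i$ steps. This sequence is nonincreasing, and $p_{n_0}=\eta\{\deg_{s,R}>a\}$.

Let $\chi_i$ indicate that the $i$th class is heavy when it is drawn. Each such class beats more than $a$ new queries, so $\sum_i\chi_i\le n/a$. Moreover,

$$\mathbb E[e^{-\chi_i}\mid\text{past}]=1-(1-e^{-1})p_{i-1}\le e^{-p_{i-1}/2}.$$

Thus $\mathbb E\exp(\sum_i(p_{i-1}/2-\chi_i))\le1$, which implies $\mathbb Ee^{n_0p_{n_0}/2}\le e^{n/a}$. Summing over $s$ and applying Jensen's inequality gives

$$\mathbb E\max_s\eta\{\deg_{s,R}>a\}\le\frac{2(n/a+d)}{n_0}\le2G\Big(\frac1a+\frac dn\Big).$$

Take $a=G^8$ for $R$, and repeat with $a=G^2$ for $R'$. ∎

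*Proof of Theorem 3.3.* Define the expected degree $D_s(y)=n\mathbb E_z[u_s(z)h_s(z,y)]$ and the set $H_s=\{y:D_s(y)>2G^2\}$. Both depend on the data only through $B_0$. Put

$$A_R(s)=\frac1n\sum_{z\in R}u_s(z)\psi(\theta_s^{V_s}(z)),\qquad A(s)=\mathbb E_z\big[u_s(z)\psi(\theta_s^{H_s}(z))\big].$$

*Step 1: averaging over classes.* Condition on $B_0$ and $R$. By (8), the mean of $\hat A(s)$ is within $3\epsilon$ of $A_R(s)$. Replacing one class of $B$ affects at most $2G^8$ queries with $u_s(z)=1$, and changes the inner sum for each by at most $G$. By (5) and (6),

$$\mathbb E\max_s|\hat A(s)-A_R(s)|\le3\epsilon+2/G.$$

For an optimal $s^*\in\mathcal S$, the inequality $\theta_{s^*}^{V_{s^*}}\le\theta_{s^*}$ gives

$$\mathbb EA_R(s^*)\ge\mathbb E_z(1-\theta_{s^*}(z))^{m+n_0}\ge1-\mathcal L^*-\frac{n_0}m\ge1-\mathcal L^*-\frac2G.$$

The middle step uses $\theta(1-\theta)^m\le1/m$. Since $\hat s$ maximizes $\hat A$,

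$$\mathbb EA_R(\hat s)\ge1-\mathcal L^*-6\epsilon-6/G.\tag{9}$$

*Step 2: averaging over queries.* The set $V_s$ depends on $R$, so we compare with all removal sets at once. Condition on $B_0$ and define

$$Z_s=\sup_{V\subseteq\mathcal Y}\Big[\frac1n\sum_{z\in R}u_s(z)\psi(\theta_s^V(z))-G^6\eta(V)\Big].$$

Then $A_R(s)\le Z_s+G^6\eta(V_s)$, and replacing one query changes $Z_s$ by at most $1/n$. By (7) and $m/n\le J$,

$$Z_s\le\frac1n\sum_{z\in R}u_s(z)\psi(\theta_s^{H_s}(z))+\int_{\mathcal Y\setminus H_s}\big(J\deg_{s,R}(y)-G^6\big)_+\,d\eta(y).$$

For $y\notin H_s$, the degree is binomial with mean at most $2G^2$, so its second moment is at most $6G^4$. Using $(t-a)_+\le t^2/(4a)$, we get $\mathbb E[Z_s\mid B_0]\le A(s)+2/G$. Together with (6) and Lemma C.4, this yields

$$\mathbb E\max_s[A_R(s)-A(s)]\le\frac{2+1+4}G=\frac7G.\tag{10}$$

*Step 3: the final removal.* Condition on $B_0,R,B$, and write $s=\hat s$. By (7) and $u_s\le1$,

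$$\mathbb E_z\psi(\theta_s^{U_s}(z))\ge A(s)-J\int_{H_s\setminus U_s}D_s(y)\,d\eta(y).$$

The batch $R'$ is still fresh. For $y\in H_s$, the Chernoff bound gives

$$\Pr(y\notin U_s)\le e^{-D_s(y)/8}\le128/D_s(y)^2.$$

The subtracted term therefore has mean at most $64J/G^2\le64/G$.

Combining this with (1), (9), (10) and Lemma C.4 bounds the expected error by $\mathcal L^*+6\epsilon+81/G$. Finally, $81/G\le81\epsilon^4\le\epsilon$. ∎

### C.3 Lower Bound

Each query in our construction has a few candidate classes, marked $+1$ or $-1$. The correct class differs from the other candidates only through a bias in its mark. A random offset hides the mark unless a second candidate is seen. We then choose the bias so that it nearly cancels on all training queries for which a second candidate is seen.

**The Family.** Let $M$ and $L$ be large integers. Set $\mathcal X=[M]\times[d]\times\mathbb Z_L^M$ and $\mathcal Y=[M]\times\mathbb Z_L^M$. For $x=(i,a,v)$ and $y=(j,v')$, let $T(x,y)\in\{0,\dots,L-1\}$ be $v_j-v'_i$ modulo $L$. For $\sigma\in\{\pm1\}^d$, define

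$$s_\sigma(x,y)=\begin{cases}\sigma_aT(x,y)+j/M,&T(x,y)\ne0,\\-L,&T(x,y)=0.\end{cases}$$

**The Distribution.** Fix a finitely supported distribution $\mu$ on $[0,1]$ and a function $\beta:[0,1]\to[-1,1]$. Let $\nu$ be the signed measure $\beta\mu$. Draw a uniform $\sigma$ and a uniform permutation $\pi$ of $[M]$. Independently for each $i\in[M]$, draw:

- a uniform block $a_i\in[d]$, a rate $\theta_i\sim\mu$, and a uniform offset $o_i\in\{2,\dots,L-2\}$;
- for $j\ne\pi(i)$, independent marks $c_{ij}$ equal to $0,+1,-1$ with probabilities $1-\theta_i,\theta_i/2,\theta_i/2$;
- a mark $c_{i\pi(i)}\in\{\pm1\}$ with mean $\sigma_{a_i}\beta(\theta_i)$.

Let $T_{ij}=o_i+c_{ij}$ if $c_{ij}\ne0$, and $T_{ij}=0$ otherwise. With independent uniform pads $e_{ij}\in\mathbb Z_L$, put

$$x_i=\big(i,a_i,(T_{ij}+e_{ij})_j\big),\qquad y_j=\big(j,(e_{ij})_i\big).$$

Then $T(x_i,y_j)=T_{ij}$. Let $P$ be uniform on the pairs $(x_i,y_{\pi(i)})$. Each class has exactly one query.

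We condition throughout on the $N+k$ training and test draws being distinct. This changes probabilities by $o(1)$ as $M\to\infty$. The query indices and the class indices of the draws are then independent uniform tuples of distinct elements. Because of the pads, a collection of queries and classes reveals only its indices, its blocks, the corresponding subtable of $T$, and independent uniform noise.

Call a test class a *candidate* if its mark for the test query is nonzero. If that query has rate $\theta$, the number of incorrect candidates is $X\sim\mathrm{Bin}(m,\theta)$. Define

$$w(\theta)=\mathbb E\,\frac{1-2^{-X}}{X+1}.$$

Consider the blocks of the $N$ training queries, together with their rows of $T$ on the training classes and on $X+1$ further classes. Let $\Delta(X)$ be the total variation distance between the laws of these data under $\sigma_a=1$ and $\sigma_a=-1$, maximized over $a$ and the other signs.

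**Lemma C.5.** For every learner, the excess error averaged over the random $P$ is at least

$$\int w\,d\nu-\mathbb E\big[|\beta(\theta)|\Delta(X)\big]-o(1).$$

*Proof.* Consider an observer who sees the training data, the test query, and the candidates in random order, and who picks one candidate. Picking the candidate with the highest learned score succeeds whenever the learned score does. It suffices to bound the success probability of any such observer.

Let $a$ be the block of the test query. Let $\mathbb Q$ be the law of the experiment in which its correct mark $c$ is unbiased. The true law has density $1+\sigma_a\beta(\theta)c$ with respect to $\mathbb Q$.

Under $\mathbb Q$, the candidates are exchangeable. The correct one is therefore uniform among them, given the observer's view, $\sigma$, $\theta$ and the candidates' marks. If $\hat c$ is the mark of the chosen candidate, the true success probability equals

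$$\mathbb E_{\mathbb Q}\,\frac{1+\sigma_a\beta(\theta)\hat c}{X+1}.\tag{11}$$

Formula (11) also applies to $s_\sigma$, whose unique top class is a candidate maximizing $\sigma_a\hat c$. For this rule, $\mathbb E_{\mathbb Q}[\sigma_a\hat c\mid\theta,X]=1-2^{-X}$. Its success probability is thus $\mathbb E\frac1{X+1}+\int w\,d\nu$.

For the observer, condition on the test query's block, rate, offset and marks, and on all signs other than $\sigma_a$. Under $\mathbb Q$, the sign $\sigma_a$ is still uniform, and it affects the view only through the training rows. The conditional mean of $\sigma_a\hat c$ is therefore at most $\Delta(X)$ in absolute value. Substitute this into (11) and use $\mathcal L^*\le\mathcal L(s_\sigma)$. ∎

*Proof of Theorem 3.4.* We prove the two terms separately. In each case we take $M$ and $L$ sufficiently large at the end.

**The term $d/\epsilon^2$.** Let $\mu$ be the point mass at $1/m$, and let $\beta=25\epsilon\le1/2$. Then

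$$w(1/m)\ge\tfrac14\Pr(X=1)\ge\frac1{4e}>\frac1{11}.$$

Flipping $\sigma_a$ changes only the correct marks in block $a$. The relative entropy per training query is at most $\frac\beta d\ln\frac{1+\beta}{1-\beta}\le4\beta^2/d$. Pinsker's inequality gives $\Delta\le\beta\sqrt{2N/d}$.

If $N$ is at most a small constant times $d/\epsilon^2$, then $\Delta\le1/22$. Lemma C.5 gives excess error at least $\beta/22-o(1)>\epsilon$.

**The term in $k$.** Write $\ell=\ln(1/\epsilon)$ and $\Lambda=\ln(1/\epsilon+k/d)\ge\ell$. We may assume $k\ge d/\epsilon^2$, since otherwise the first term dominates. Set

$$I=\lfloor\ell/6\rfloor,\qquad\rho=6/I,\qquad J=\lceil2\Lambda\rceil,\qquad N_*=\frac m{60\rho J}.$$

For small $\epsilon_0$, we have $36/\ell\le\rho\le1$, $N_*\le k$ and $N_*=\Theta(k\ell/\Lambda)$. Since $J=O(\ln k)$ and $k\ge\epsilon^{-2}$, we also have

$$120J^4/m\le k^{-1/2}\le\epsilon.\tag{12}$$

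We show that $N\le N_*$ draws do not suffice.

*Step 1: choosing the bias.* For $0\le i\le J$, let $\vartheta_i=\rho(1+i^2)/m$. These lie in $[0,1]$ by (12). Define $\omega_0=1$ and

$$\omega_i=-\prod_{l\in[J]\setminus\{i\}}\frac{l^2}{l^2-i^2}\qquad(1\le i\le J).$$

Then $|\omega_i|=2(J!)^2/((J-i)!(J+i)!)\le2$ for $i\ge1$. Put

$$\nu(\{\vartheta_i\})=\frac{\omega_i}{4(1+i^2)}.$$

The total mass of $|\nu|$ is at most one. Take $\mu=|\nu|$ and $\beta=\operatorname{sign}\nu$ on these points. Put the remaining mass of $\mu$ at $0$, with $\beta(0)=0$.

Lagrange interpolation at $1^2,\dots,J^2$ gives $\sum_{i=0}^J\omega_ig(i^2)=0$ for every polynomial $g$ of degree less than $J$. Consequently,

$$\int\theta^p\,d\nu=0\qquad(1\le p\le J).\tag{13}$$

*Step 2: the training data hide the sign.* We have $\vartheta_J\le2\rho J^2/m$. Markov's inequality and (12) give $\Pr(X>N_*)\le\epsilon$.

Suppose $X\le N_*$. A training row has $N'=N+X\le2N_*$ columns besides its correct class. Given its rate, the number $r$ of marked columns among these has law

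$$b_r(\theta)=\binom{N'}r\theta^r(1-\theta)^{N'-r}=\sum_{p\ge r}(-1)^{p-r}\binom{N'}p\binom pr\theta^p.$$

Given $r$ and the correct mark, the law of the row does not depend on $\sigma$. For a row in block $a$, each $r\ge1$ therefore contributes at most $|\int b_r\,d\nu|$ to the total variation distance. When $r=0$, the only nonzero entry is the offset plus or minus one, so the contribution is at most $2/(L-3)$.

By (13) and $2eN'\vartheta_J\le8eJ/60\le J/e$,

$$\sum_{r\ge1}\Big|\int b_r\,d\nu\Big|\le\sum_{p>J}\binom{N'}p(2\vartheta_J)^p\le\sum_{p>J}\Big(\frac{2eN'\vartheta_J}p\Big)^p\le e^{-J}.$$

The rows are independent given $\sigma$, and each lies in block $a$ with probability $1/d$. Since $N/d\le e^\Lambda$, we obtain, as $L\to\infty$,

$$\Delta(X)\le\frac Nd\,e^{-J}+o(1)\le\epsilon+o(1).$$

Hence $\mathbb E\Delta(X)\le2\epsilon+o(1)$.

*Step 3: knowing the sign is useful.* Le Cam's inequality bounds the total variation distance between $\mathrm{Bin}(m,\theta)$ and $\mathrm{Poi}(m\theta)$ by $m\theta^2$. By (12), this is at most $\epsilon$ on the support of $\nu$. For $X\sim\mathrm{Poi}(t)$,

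$$\mathbb E\,\frac{1-2^{-X}}{X+1}=\frac{(1-e^{-t/2})^2}t=\frac t4\,\mathbb Ee^{-Yt},$$

where $Y$ is the average of two independent uniform variables on $[0,1]$.

Let $S=\sum_{i=1}^JE_i/i^2$, where the $E_i$ are independent $\mathrm{Exp}(1)$ variables, also independent of $Y$. The distribution function of a sum of exponentials with distinct rates gives $\Pr(S\le v)=\sum_{i=0}^J\omega_ie^{-vi^2}$. Therefore

$$\int w\,d\nu\ge\frac\rho{16}\,\mathbb E\big[e^{-\rho Y}\mathbf 1\{S\le\rho Y\}\big]-\epsilon\ge\frac\rho{32e}\Pr(S\le3/I)-\epsilon.$$

The terms of $S$ with $i>I$ have total mean at most $1/I$. Their sum is thus at most $2/I$ with probability at least $1/2$. Independently, the first $I$ terms are each at most $1/I^2$ with probability at least

$$\prod_{i\le I}\frac{i^2}{2I^2}\ge(2e^2)^{-I}\ge e^{-3I}\ge\sqrt\epsilon.$$

So $\Pr(S\le3/I)\ge\sqrt\epsilon/2$. Lemma C.5 now bounds the average excess error below by

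$$\frac{36\sqrt\epsilon}{64e\,\ell}-3\epsilon-o(1).$$

This exceeds $\epsilon$ when $\epsilon_0$ is small enough, so some $P$ has excess error above $\epsilon$. The maximum of the two lower bounds is at least half their sum. ∎

### C.4 Combining the Bounds

*Proof of Theorem 3.1.* The lower bound is Theorem 3.4. For the upper bound, keep the notation $\ell,\Lambda$ and put $J=\lfloor\frac1{21}\log_3(m/d)\rfloor$.

If $J\ge4\ln(7/\epsilon)$, then $J=\Theta(\Lambda)$. Theorem 3.3 with accuracy parameter $\epsilon/7$ uses $O(k\ell/\Lambda)$ draws.

Otherwise $\Lambda=O(\ell)$, so $k=O(k\ell/\Lambda)$. Apply Theorem 3.2 with $\gamma=\epsilon/14$ and $n=\max\{2m,\lceil84d/\epsilon^2\rceil\}$. It gives excess error at most $\epsilon$ from $O(k+d/\epsilon^2)$ draws. ∎

## D Infinite Families

*Proof of Corollary 3.5.* Put $d=\lceil CD\ln(kD/\epsilon)\rceil$ for a large absolute constant $C$. Run the learner of Appendix C.4 on $\mathcal S$ with parameters $d$ and $\epsilon/2$. Its selection objective takes finitely many values, so an optimizer exists. It uses $N=O(k+d/\epsilon^2)$ draws.

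Let $\hat P$ be the empirical distribution of $M=\lceil4(N+k)^2/\epsilon\rceil$ independent draws from $P$. This distribution appears only in the analysis. After averaging over $\hat P$, the law of $N+k$ draws from $\hat P$ is within total variation $\epsilon/4$ of $P^{N+k}$, since the two can be coupled to agree unless an index repeats.

Given $\hat P$, the selection objective, the removal decisions and the test errors depend on $s$ only through $h_s$ on at most $M^2$ arguments. By the Sauer–Shelah lemma, there are at most $(M^2+1)^D$ such patterns. This is at most $2^d$ when $C$ is large. The finite-family theorems therefore apply under $\hat P$. The output $\tilde s$ satisfies

$$\mathbb E\mathcal L_P(\tilde s)\le\mathbb E\inf_{s\in\mathcal S}\mathcal L_{\hat P}(s)+\frac\epsilon2+\frac\epsilon4\le\inf_{s\in\mathcal S}\mathcal L_P(s)+\epsilon.$$

The last step applies the same coupling to each fixed $s$. ∎

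## E Case Study

*Proof of Proposition 3.6.* Draw $\sigma^*$ uniformly. For a rare class $(j,a)$, let $j$ be uniform and let $\mathbb E[a\mid j]=\beta\sigma_j^*$, where $\beta=20\epsilon$. Write $r(\sigma)=\Pr(a\ne\sigma_j)$. Then

$$\mathcal L(s_\sigma)=\Big(1-\frac1k\Big)\Big[1-\Big(1-\frac{r(\sigma)}k\Big)^m\Big].$$

Its derivative in $r$ is at least $(1-1/k)^k\ge1/4$. Also, $r(\sigma)-r(\sigma^*)$ equals $\beta$ times the fraction of coordinates on which $\sigma$ and $\sigma^*$ differ.

Flipping one coordinate of $\sigma^*$ gives relative entropy at most $4\beta^2/(kd)$ per draw. If $N\le kd/(8\beta^2)$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Each output coordinate is then wrong with probability at least $1/4$. The average excess error is at least $\beta/16>\epsilon$. ∎
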